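# The Price of Adaptive Data Reuse is $\ln k$: A Minimax Perspective

Claude

*Autonomous unpublished manuscript*

## Abstract

A sample of size $n$ answers any fixed list of mean queries with mean squared error at most $1/n$. When each of $k$ queries may depend on earlier answers, existing lower bounds for unrestricted mechanisms show no extra cost once $n$ is large compared with $k$. In this paper we show that there is a cost, and we determine it. For linear queries about an $m$-dimensional Gaussian mean, the minimax average squared error is $(\ln s+O(\ln\ln s))/n$, where $s=\min\{k,m\}$. For bounded statistical queries about an arbitrary distribution, it is $\Theta(\log k/n)$ whenever $n\ge k^9$. The lower bound repeatedly restricts the queries to a random subspace containing the current error. The upper bound is a noisy gradient flow that spends the precision of the sample direction by direction. We also show that making all $k$ answers $\alpha$-accurate requires $\Omega(\log^2k/\alpha^2)$ samples, and that sample splitting is optimal for up to $\log k$ rounds of adaptivity.

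## 1 Introduction

In adaptive data analysis [1, 2], a mechanism holds $n$ samples from an unknown distribution, and an analyst asks for $k$ population means, choosing each query after seeing the earlier answers. For accuracy $\alpha$, fingerprinting attacks force $n=\Omega(\sqrt k/\alpha)$ [3, 4]. When $k\le1/\alpha^2$, this is no more than the cost $1/\alpha^2$ of a single query. A basic question therefore remains. **If the sample is large compared with the number of queries, is adaptivity free? If not, what does it cost?**

We show that it is not free, and we find its cost in mean squared error.

| Setting | Fixed queries | Adaptive queries (this paper) |
|---|---|---|
| Average squared error, Gaussian data, $m\ge k$ | $1/n$ | $(1+o(1))\ln k/n$ |
| Average squared error, statistical queries, $n\ge k^9$ | $\Theta(1/n)$ | $\Theta(\log k/n)$ |
| Samples to make all answers $\alpha$-accurate, $r\le\log k$ rounds | $\Theta(\log k/\alpha^2)$ | $\Theta(r\log k/\alpha^2)$ |
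| The same, with unlimited rounds | $\Theta(\log k/\alpha^2)$ | $\Omega(\log^2k/\alpha^2)$ |

**Why is there a cost?** The analyst can discard directions while keeping all of the current error. In Section 3.2 we compute the exact posterior after a sequence of such reductions. Each reduction flattens the posterior, and the sample size limits the total flattening. This gives **Theorem 1**, which holds for every mechanism.

**How can a mechanism pay no more?** In Section 3.3 we keep one running estimate and correct it with small Gaussian measurements split off from the data. A matrix exponential potential controls both the error and the precision spent. **Theorem 2** matches the lower bound, including its leading constant. Section 3.4 treats statistical queries.

### 1.1 Related Works

**Upper bounds.** Adding noise to empirical means gives squared error about $\sqrt k/n$, by arguments based on differential privacy [1, 2] or mutual information [5]. For $r$ rounds of adaptivity, $O(r\log k/\alpha^2)$ samples suffice [1]. Recent work improves the polynomial factors. A mechanism of Lyu, as quoted in [6, Appendix E], uses $\tilde O(\sqrt k/\alpha+\alpha^{-4})$ samples. Gribelyuk et al. [7] address the target $\tilde O(\sqrt k/\alpha+\alpha^{-2})$, and Nikolov and Tang [8] bound the error through a factorization norm of the adaptive queries. The quantity we study is hidden by the $\tilde O$ notation in such bounds.

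**Lower bounds.** The bound $\Omega(\sqrt k/\alpha^2)$ of [9] assumes that the mechanism also keeps empirical and population means close. Wang, Lei and Fienberg [10] posed a minimax squared-error problem for Gaussian queries. Their lower bound of order $\sqrt k/n$ concerns a restricted class of release protocols. For unrestricted mechanisms and $r$ rounds, Livni [11] proves $\Omega(\sqrt r/\alpha^2)$, and Lyu and Talwar [12] prove $\Omega(\sqrt r/(\alpha^2\log(1/\alpha)))$. Both attacks ask at least about $1/\alpha^2$ queries per round. To our knowledge, no earlier bound separates adaptive from fixed queries for all mechanisms when $k$ is fixed and $n\to\infty$.

**Techniques.** Splitting a Gaussian observation into independent parts is standard in selective inference, where it is also called data fission [13, 14]. Our potential draws on online regression [15] and matrix exponentiated gradient [16]. The positivity argument in Lemma 3 uses the method of positive definite functions [17, Chapter 5]. The lower bound combines the linear Blaschke–Petkantschin formula [18, Section 7.2] with a Laplacian computation familiar from Stein's work on shrinkage [19]. We prove the versions that we need.

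## 2 Shrinking the Query Subspace can Undo Earlier Answers

This section gives a heuristic calculation that predicts the answer. No proof depends on it.

A sample of size $n$ from $N(\mu,I_m)$ carries precision $n$ in every direction. Suppose a mechanism publishes an estimate whose error $e$ has variance $v$ per coordinate. It has then spent precision $1/v$ in every direction and can keep the rest in reserve.

The analyst now picks a random subspace of dimension $(1-\eta)m$ that contains $e$, and asks only about that subspace. The whole error survives, so the error per coordinate rises to $v/(1-\eta)$. Bringing it back to $v$ costs about $\eta/v$ more precision in each surviving direction. The analyst can repeat this step about $(\ln m)/\eta$ times. The last surviving directions then require total precision $(\ln m)/v$, which suggests $v\ge(\ln m)/n$.

This calculation raises three questions.

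- (**Q1**) The queries themselves reveal information about $\mu$. Does the bound hold against a mechanism that exploits them?
- (**Q2**) Queries need not follow nested subspaces. Can one mechanism hold every analyst to the same cost?
- (**Q3**) What follows for bounded queries about arbitrary distributions?

We answer them in Sections 3.2, 3.3 and 3.4.

## 3 Theoretical Analysis Results

We fix the model, state the lower and upper bounds, and then apply them to statistical queries. All proofs are in Appendix A.

### 3.1 Preliminaries

A mechanism receives $S\sim P^n$. In round $t=1,\dots,k$, the analyst sends a function $q_t$, and the mechanism returns an estimate $a_t$ of $q_t(P)=\mathbb E_{x\sim P}\,q_t(x)$. As usual, the analyst knows $P$ and learns about $S$ only through the answers. Both parties may be randomized and computationally unbounded. We write $q(S)$ for the empirical mean. All unspecified constants are absolute.

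**Minimax risk.** We study
$$
\inf_{\text{mechanism}}\ \sup_{P,\ \text{analyst}}\ \frac1k\sum_{t=1}^k\mathbb E\big(a_t-q_t(P)\big)^2
$$
in two models.

- In the *Gaussian model*, $P=N(\mu,I_m)$ with $\mu\in\mathbb R^m$, and $q_t(x)=\langle u_t,x\rangle$ with $\|u_t\|\le1$. The risk is $\mathcal R_{\rm G}(k,m,n)$.
- In the *statistical query model*, $P$ is arbitrary and $q_t$ takes values in $[-1,1]$. The risk is $\mathcal R_{\rm SQ}(k,n)$. We take the domain to be $\mathbb R^{\mathbb N}$. Our upper bound holds on every measurable domain.

### 3.2 Lower Bounds via a Trajectory of Nested Subspaces

Fix integers $m_0>m_1>\dots>m_J=d\ge3$. Draw $\mu\sim N(0,\sigma^2I_{m_0})$ and $S\sim N(\mu,I_{m_0})^n$, and let $\omega$ be independent randomness. Put $V_0=\mathbb R^{m_0}$, and write $\Pi_j$ for the orthogonal projection onto $V_j$. Stage $j=0,\dots,J-1$ has two steps.

1. An estimate $\hat\mu_j\in V_j$ is computed from $(S,\omega,V_0,\dots,V_j)$. Its error is $e_j=\Pi_j\mu-\hat\mu_j$.
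2. The subspace $V_{j+1}$ is drawn uniformly among the $m_{j+1}$-dimensional subspaces of $V_j$ that contain $e_j$.

**Lemma 1 (Precision Adds Up along the Trajectory).** *For every choice of measurable estimators,*
$$
\sum_{j=0}^{J-1}(m_j-m_{j+1})\,\mathbb E\,\|e_j\|^{-2}\ \le\ \frac d{d-2}\,\big(n+\sigma^{-2}\big).
$$

The proof is in Appendix A.1. An analyst can run this process by decoding $\hat\mu_j$ from answers to queries about $V_j$.

**Theorem 1 (The Cost of Adaptivity).** *There is a constant $C$ such that*
$$
n\,\mathcal R_{\rm G}(k,m,n)\ge\ln s-4\ln\ln s-C\qquad\text{for } s=\min\{k,m\}\ge3,
$$
$$
n\,\mathcal R_{\rm SQ}(k,n)\ge\tfrac2\pi\,(\ln s-4\ln\ln s)-C\qquad\text{for } s=\min\{k,n\}\ge3 .
$$

The proof is in Appendix A.2.

**Remark 1 (Answer to Q1).** The subspace $V_{j+1}$ reveals the discarded components of $\mu$ exactly, but the analyst never asks about them again. On the remaining components, it multiplies the posterior density by $\|e_j\|^{m_j-m_{j+1}}$, which moves mass away from the mechanism's estimate. Lemma 1 works with this exact posterior, so it accounts for everything the mechanism can infer from the queries.

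### 3.3 A Matching Mechanism via Noisy Gradient Flow

It is convenient to work in a slightly more general game, with the noise scaled to one.

**The sequential game.** In each of $k$ rounds, the analyst may first *open* a new coordinate $i$ by choosing $\mu_i\in\mathbb R$. The mechanism then receives $X_i=\mu_i+Z_i$, where $Z_i\sim N(0,1)$ is independent of the past. At most $s$ coordinates are opened in total. The analyst next sends a vector $u_t$ supported on the open coordinates, with $\|u_t\|\le1$. The target is $\langle u_t,\mu\rangle$.

The mechanism needs two ingredients. The first extracts a measurement from the data and leaves an independent reserve.

**Lemma 2 (Gaussian Splitting).** *Let $B\succ0$ and $W\sim N(B\mu,B)$. Let $(D_\tau)_{\tau\in[0,1]}$ be a continuously differentiable matrix path with $D_0=0$, $\dot D_\tau\succeq0$ and $D_1\preceq B$. From $W$ and independent randomness, without knowing $\mu$, one can generate a path*
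$$
Y_\tau=D_\tau\mu+M_\tau ,
$$
*where $M$ is a continuous centered Gaussian process with independent increments and $\operatorname{Cov}(M_\tau)=D_\tau$. Moreover, $W-Y_1\sim N((B-D_1)\mu,B-D_1)$ is independent of this path.*

The second ingredient decides what to measure.

**Lemma 3 (A Positive Gain Matrix).** *Let $H$ be symmetric, $g>0$, $G=ge^H$, and let $u$ be a vector. The equation*
$$
GK+KG-g\int_0^1e^{rH}Ke^{(1-r)H}\,dr=uu^\top\tag{1}
$$
*has a unique solution $K=K(H,u)$. It is smooth in $H$, symmetric and positive semidefinite, and $\operatorname{tr}(GK)=\|u\|^2$.*

Both lemmas are proved in Appendix A.3. The integral term in (1) is the derivative of $G$ when $H$ moves with velocity $K$.

> **Algorithm 1.** Set $L=1+\ln s$, $\ g=k/(sL)$ and $\ p=1/\big(2+\ln(s(1+L))\big)$. On the open coordinates, keep an estimate $\theta$, a symmetric matrix $H$ and a reserve $W$. Write $B=I-p(I+H)$.
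>
> *When coordinate $i$ opens:* draw $Y\sim N(pX_i,\,p(1-p))$. Set $\theta_i=Y/p$ and $W_i=X_i-Y$. Extend $H$ by a zero row and column.
>
> *When a query $u$ arrives:*
> 1. Starting from the current $H$, solve $\dot H_\tau=K_\tau:=K(H_\tau,u)$ for $\tau\in[0,1]$.
> 2. Apply Lemma 2 with $D_\tau=p(H_\tau-H_0)$ to obtain a path $Y$.
> 3. Starting from the current $\theta$, solve $d\theta_\tau=p^{-1}dY_\tau-K_\tau\theta_\tau\,d\tau$.
> 4. Answer $\int_0^1\langle u,\theta_\tau\rangle\,d\tau$. Keep the values of $\theta$ and $H$ at $\tau=1$, and replace $W$ by $W-Y_1$.

**Theorem 2 (The Matching Upper Bound).** *Against every analyst in the sequential game, Algorithm 1 is well defined and has average squared error at most*
$$
\Lambda(s):=\Big(1+\frac1L\Big)\big(2+\ln s+\ln(1+L)\big),\qquad L=1+\ln s .
$$
*Consequently $n\,\mathcal R_{\rm G}(k,m,n)\le\Lambda(\min\{k,m\})$. With Theorem 1, for all $n$ and $s=\min\{k,m\}\ge3$,*
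$$
\ln s-4\ln\ln s-C\ \le\ n\,\mathcal R_{\rm G}(k,m,n)\ \le\ \ln s+\ln\ln s+C .
$$

The proof is in Appendix A.4.

**Remark 2 (Answer to Q2).** The precision spent so far is $p(I+H)$. Each query raises $\operatorname{tr}(ge^H)$ by at most one, so the largest eigenvalue of $H$ grows only logarithmically. The weight $G=ge^H$ penalizes error in heavily used directions. Equation (1) makes the weighted error fall by the loss on the current query, apart from a noise term of at most $1/p$.

### 3.4 Applications to Statistical Queries

We now answer **Q3**. For an arbitrary distribution, slightly perturbed empirical means are approximately Gaussian. A local limit theorem with multiplicative error shows that the approximation survives adaptive choice of the queries, so Algorithm 1 can be run on them.

**Theorem 3 (Minimax Risk for Statistical Queries).** *For $k\ge3$ and $n\ge k^9$,*
$$
\tfrac2\pi\,(\ln k-4\ln\ln k)-C\ \le\ n\,\mathcal R_{\rm SQ}(k,n)\ \le\ \ln k+\ln\ln k+C .
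$$

The proof is in Appendix A.5.

Lemma 1 also applies when every answer must be accurate. Say that an analyst uses *$r$ rounds* if it sends its queries in at most $r$ batches, each answered as a whole.

**Theorem 4 (Simultaneous Accuracy).** *Let $\alpha\le1/10$ and $b=\lfloor\log_{60}k\rfloor\ge3$. Suppose a mechanism with $n\ge1$ samples satisfies $\Pr[\max_t|a_t-q_t(P)|\le\alpha]\ge1/2$ for every $P$ and every analyst asking $k$ statistical queries in $r$ rounds. Then*
$$
n\ \ge\ \frac{b\,\min\{r,b\}}{3600\,\alpha^2}.
$$

The proof is in Appendix A.6.

**Remark 3 (Interpreting Theorem 4).** By Hoeffding's inequality, $\lceil2\ln(4k)/\alpha^2\rceil$ fresh samples per batch meet this requirement. Sample splitting is therefore optimal up to a constant for all $r\le\log k$. With unlimited rounds we get $n=\Omega(\log^2k/\alpha^2)$, however small $\alpha$ is. Hence any bound of the form $\tilde O(\sqrt k/\alpha+1/\alpha^2)$ must carry a factor of at least $\log^2k$ on its second term.

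## 4 Conclusion and Limitation

Adaptivity has a cost that does not disappear as the sample grows. In average squared error, the cost is a factor $(1+o(1))\ln\min\{k,m\}$ for Gaussian means, and $\Theta(\log k)$ for statistical queries with $n\ge k^9$.

Three points remain open. (i) Algorithm 1 controls the average error and does not control the worst answer. We do not know whether $\log^2k/\alpha^2$ is the right order for simultaneous accuracy with unlimited rounds and small $\alpha$. (ii) The upper bound for statistical queries needs $n\ge k^9$, while the lower bound already holds for $n\ge k$. (iii) The leading constant for statistical queries lies between $2/\pi$ and $1$, and we have not determined it.

## A Omitted Proofs

### A.1 Proof of Lemma 1

**Conditioning on one subspace.** Let $e$ have a continuous density $f$ on $\mathbb R^a$. Given $e$, let $V$ be a uniform $b$-dimensional subspace containing it. We claim that
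$$
\text{given }V,\text{ the vector }e\text{ has density proportional to } f(x)\,\|x\|^{a-b}\text{ on }V.\tag{2}
$$
Consider pairs $(\vartheta,V)$ in which $\vartheta\in V$ is a unit vector. The orthogonal group acts transitively on these pairs, so they carry a unique invariant probability law. We can sample it by drawing $\vartheta$ uniformly and then $V\ni\vartheta$. We can also draw $V$ from the uniform law $\nu$ and then $\vartheta$ uniformly in $V$.

Use polar coordinates first in $\mathbb R^a$ and then in $V$. For measurable $h\ge0$, this gives
$$
\mathbb E\,h(e,V)=\kappa_a\int_0^\infty r^{a-1}\,\mathbb E\big[f(r\vartheta)h(r\vartheta,V)\big]\,dr
=\frac{\kappa_a}{\kappa_b}\int\!\!\int_Vh(x,V)f(x)\|x\|^{a-b}\,dx\,\nu(dV),
$$
where $\kappa_a$ is the area of the unit sphere in $\mathbb R^a$. This proves (2).

**The posterior.** Put $N=n+\sigma^{-2}$, and let $\mathcal F_j$ be generated by $(S,\omega,V_0,\dots,V_j)$. Given $\mathcal F_0$, the vector $\mu$ is Gaussian with some mean $c$ and covariance $I/N$. We show by induction that, given $\mathcal F_j$, it lies on an $\mathcal F_j$-measurable translate $A_j$ of $V_j$, with density there proportional to
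$$
e^{-N\|y-c\|^2/2}\prod_{i<j}\|\Pi_iy-\hat\mu_i\|^{m_i-m_{i+1}}.\tag{3}
$$
Assume this for $j$. The map $y\mapsto\Pi_jy-\hat\mu_j$ is an isometry from $A_j$ onto $V_j$ that sends $\mu$ to $e_j$. Thus $e_j$ has a continuous conditional density, and in particular $e_j\ne0$ almost surely. By (2), conditioning on $V_{j+1}$ restricts (3) to
$$
A_{j+1}=\{y\in A_j:\Pi_jy-\hat\mu_j\in V_{j+1}\}
$$
and multiplies it by $\|\Pi_jy-\hat\mu_j\|^{m_j-m_{j+1}}$. This completes the induction.

**The Laplacian.** Condition on $\mathcal F_J$ and use orthonormal coordinates $x\in\mathbb R^d$ on $A_J$. Since $V_J\subseteq V_i$, we have
$$
\|\Pi_iy-\hat\mu_i\|^2=\rho_i(x):=\|x-c_i\|^2+r_i^2
$$
for some $c_i\in\mathbb R^d$ and $r_i\ge0$. At the true $\mu$, this equals $\|e_i\|^2$. For a suitable $c'$, the posterior density is proportional to $\pi_0$, where
$$
\pi_\delta(x)=e^{-N\|x-c'\|^2/2}\prod_{i<J}\big(\rho_i(x)+\delta\big)^{(m_i-m_{i+1})/2}.
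$$
For $\delta>0$, the function $\pi_\delta$ is positive and smooth, and it decays rapidly together with its derivatives. Hence
$$
0=\int\Delta\pi_\delta=\int\pi_\delta\big(\Delta\ln\pi_\delta+\|\nabla\ln\pi_\delta\|^2\big)\ \ge\ \int\pi_\delta\,\Delta\ln\pi_\delta .
$$
Direct differentiation gives
$$
\tfrac12\Delta\ln(\rho_i+\delta)=\frac d{\rho_i+\delta}-\frac{2\|x-c_i\|^2}{(\rho_i+\delta)^2}\ \ge\ \frac{d-2}{\rho_i+\delta}.
$$
Therefore
$$
(d-2)\sum_{i<J}(m_i-m_{i+1})\int\frac{\pi_\delta}{\rho_i+\delta}\ \le\ Nd\int\pi_\delta .
$$
Let $\delta\downarrow0$, using Fatou's lemma on the left and dominated convergence on the right. Dividing by $\int\pi_0$ gives
$$
\sum_{i<J}(m_i-m_{i+1})\,\mathbb E\big[\|e_i\|^{-2}\mid\mathcal F_J\big]\le \frac{Nd}{d-2}.
$$
Taking expectations proves the lemma. ∎

### A.2 Proof of Theorem 1

By enlarging $C$, we may assume that $s$ is large. Set
$$
L=\lceil\ln s\rceil,\quad m_0=\Big\lfloor\frac s{L^3}\Big\rfloor,\quad m_{j+1}=\Big\lfloor\Big(1-\frac1L\Big)m_j\Big\rfloor,\quad J=(L-1)\Big\lfloor\ln\frac{m_0}{2L}\Big\rfloor,\quad\sigma^2=\frac Ln .
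$$
We have $m_{j+1}+L\ge(1-1/L)(m_j+L)$ and $(1-1/L)^{L-1}\ge1/e$. It follows that $d=m_J\ge L$. Also,
$$
m_j-m_{j+1}\ge\frac{m_j}L,\qquad \ln s-4\ln\ln s-O(1)\le\frac JL\le L.\tag{4}
$$
Draw $\mu\sim N(0,\sigma^2I_{m_0})$ and let $P=N(\mu,I_{m_0})$. Any further coordinates of the data are given a fixed distribution and absorbed into $\omega$, along with the mechanism's coins. It suffices to bound the risk averaged over $\mu$.

**The analyst.** In stage $j$, the analyst takes an orthonormal basis of $V_j$, chosen as a fixed measurable function of $V_j$. It asks about each basis vector $t_j=\lfloor k/(Jm_j)\rfloor$ times. Unused queries are set to zero. Since $Jm_j\le k/L$,
$$
t_j\ge\Big(1-\frac1L\Big)\frac k{Jm_j}.
$$
Each answer about a basis vector $u$ is decoded into an estimate of $\langle u,\mu\rangle$, as follows.

- *Gaussian model.* The query is $\langle u,x\rangle$, and the decoded value is the answer itself. Let $\mathcal E$ be the sure event and $\kappa=1$.
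- *Statistical queries.* The query is $\operatorname{sign}\langle u,x\rangle$. Its mean is $\psi(\langle u,\mu\rangle)$, where $\psi=2\Phi-1$ and $\Phi$ is the standard normal distribution function. Clip the answer to $[-\psi(L^{-1/2}),\psi(L^{-1/2})]$ and apply $\psi^{-1}$. Let $\mathcal E=\{\|\mu\|^2\le1/L\}$ and $\kappa=\psi'(L^{-1/2})^2=\frac2\pi e^{-1/L}$. Since $s\le n$, Markov's inequality gives $\Pr(\mathcal E^c)\le m_0L^2/n\le1/L$.

In both models, on $\mathcal E$, the squared error of an answer is at least $\kappa$ times that of its decoded value. The analyst averages the decoded values for each basis vector to form $\hat\mu_j$, and then draws $V_{j+1}$ as in Section 3.2. The answers through stage $j$ are functions of $(S,\omega,V_0,\dots,V_j)$, so Lemma 1 applies.

**The risk.** Put $v_j=\mathbb E[\|e_j\|^2\mathbf 1_{\mathcal E}]/m_j$. By convexity, on $\mathcal E$ the total squared error in stage $j$ is at least $\kappa t_j\|e_j\|^2$. Thus
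$$
\text{risk}\ \ge\ \kappa\Big(1-\frac1L\Big)\frac1J\sum_{j<J}v_j\ \ge\ \kappa\Big(1-\frac1L\Big)\frac{J}{\sum_{j<J}1/v_j}.
$$
The Cauchy–Schwarz inequality gives $\mathbb E\|e_j\|^{-2}\ge\Pr(\mathcal E)^2/(m_jv_j)$. By Lemma 1 and (4),
$$
\frac{\Pr(\mathcal E)^2}{L}\sum_{j<J}\frac1{v_j}\ \le\ \frac L{L-2}\,n\Big(1+\frac1L\Big).
$$
Hence $n\cdot\text{risk}\ge\kappa(1-O(1/L))J/L$. Both claims now follow from (4). ∎

### A.3 Proofs of Lemmas 2 and 3

**Lemma 2.** Independently of $W$, draw a process $M'$ with the law required of $M$, and an independent $\zeta\sim N(0,B-D_1)$. Put
$$
T=M'_1+\zeta,\qquad \xi_\tau=M'_\tau-D_\tau B^{-1}T,\qquad Y_\tau=D_\tau B^{-1}W+\xi_\tau .
$$
Then $T\sim N(0,B)$ and $\operatorname{Cov}(\xi_\tau,T)=D_\tau-D_\tau=0$. So $\xi$ is independent of $T$, and $(\xi,W-B\mu)$ has the same law as $(\xi,T)$. It follows that
$$
\Big((Y_\tau-D_\tau\mu)_\tau,\ \ W-Y_1-(B-D_1)\mu\Big)
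$$
has the same law as $(M',\zeta)$. ∎

**Lemma 3.** Work in an eigenbasis of $H$, with eigenvalues $h_i$, and put $y_{ij}=(h_i-h_j)/2$. Equation (1) reads
$$
g\,e^{(h_i+h_j)/2}\Big(2\cosh y_{ij}-\frac{\sinh y_{ij}}{y_{ij}}\Big)K_{ij}=u_iu_j ,
$$
with the usual limit at $y_{ij}=0$. The bracket is at least $1$. So the linear map on the left of (1) is invertible. It depends smoothly on $H$, and therefore so does the unique solution, which is symmetric. Summing the diagonal equations gives $\operatorname{tr}(GK)=\|u\|^2$.

For positivity, it suffices to show that the reciprocals of the brackets form a positive semidefinite matrix. For real $r$ and $b_i=e^{rh_i}$,
$$
\operatorname{sech}(ry_{ij})=\frac{2\sqrt{b_ib_j}}{b_i+b_j}=2\int_0^\infty\big(\sqrt{b_i}\,e^{-b_ix}\big)\big(\sqrt{b_j}\,e^{-b_jx}\big)\,dx ,
$$
so $[\operatorname{sech}(ry_{ij})]\succeq0$. Now use the identities
$$
\frac{\tanh y}y=\int_0^1\operatorname{sech}^2(ry)\,dr,\qquad
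\frac1{2\cosh y-\frac{\sinh y}y}=\frac{\operatorname{sech}y}2\sum_{l\ge0}\Big(\frac{\tanh y}{2y}\Big)^l .
$$
The series converges because its ratio is at most $1/2$. Entrywise products, sums and integrals of positive semidefinite matrices are positive semidefinite, which proves the claim. ∎

### A.4 Proof of Theorem 2

**The reserve never runs out.** Let $G=ge^H$. During a query, (1) and Lemma 3 give
$$
GK+KG-\dot G=uu^\top,\qquad\operatorname{tr}\dot G=\operatorname{tr}(GK)=\|u\|^2\le1.\tag{5}
$$
Opening a coordinate raises $\operatorname{tr}G$ by $g$. So $\operatorname{tr}G\le gs+k$ at all times. Since also $K\succeq0$,
$$
0\preceq H\preceq\ln(s+k/g)\,I=\ln\big(s(1+L)\big)\,I .
$$
The differential equation for $H$ is smooth and its solution stays in a compact set, so the solution exists on $[0,1]$. By the choice of $p$, we always have $B\succeq pI$. Every use of Lemma 2 is therefore valid.

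**Measurements are fresh.** Let $\mathcal G$ be generated by the analyst's randomness and all measurements $Y$ made so far. The answers, the means of the open coordinates, $\theta$, $H$ and the analyst's next move are all $\mathcal G$-measurable. By induction,
$$
W\mid\mathcal G\ \sim\ N(B\mu,B).
$$
Indeed, at an opening, $Y\sim N(p\mu_i,p)$ and $W_i\sim N((1-p)\mu_i,1-p)$ are conditionally independent of each other and of the old reserve. At a query, we apply Lemma 2 conditionally on $\mathcal G$.

**The potential.** Let $e=\theta-\mu$ and $\Psi=e^\top Ge$. Initially $\Psi=0$. A new coordinate has error of mean zero and variance $1/p$, so each opening raises $\mathbb E\Psi$ by $g/p$.

Condition on $\mathcal G$ at the start of a query. The path $K_\tau$ is then deterministic, and
$$
de_\tau=-K_\tau e_\tau\,d\tau+p^{-1}dM_\tau,\qquad\operatorname{Cov}(dM_\tau)=pK_\tau\,d\tau .
$$
So $\Sigma_\tau=\mathbb E[e_\tau e_\tau^\top\mid\mathcal G]$ satisfies $\dot\Sigma=-K\Sigma-\Sigma K+K/p$. By (5),
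$$
\frac d{d\tau}\operatorname{tr}(G\Sigma)=\operatorname{tr}\big((\dot G-GK-KG)\Sigma\big)+\frac{\operatorname{tr}(GK)}p\ \le\ -u^\top\Sigma u+\frac1p .
$$
By Jensen's inequality, the conditional mean squared error of the answer is at most $\int_0^1u^\top\Sigma_\tau u\,d\tau$. Therefore
$$
\mathbb E\big(a_t-\langle u_t,\mu\rangle\big)^2\le\mathbb E\Psi_{\rm before}-\mathbb E\Psi_{\rm after}+\frac1p .
$$
Summing over $t$ and using $\Psi\ge0$ bounds the total error by $(gs+k)/p=k\Lambda(s)$.

**The Gaussian model.** Apply Gram–Schmidt to the queries as they arrive. This yields at most $\min\{k,m\}$ orthonormal vectors $f_i$. When $f_i$ appears, open a coordinate with mean $\sqrt n\langle f_i,\mu\rangle$ and observation $X_i=\sqrt n\langle f_i,\bar x\rangle$, where $\bar x$ is the sample mean.

By induction, given the past, the projection of $\sqrt n(\bar x-\mu)$ onto the orthogonal complement of $f_1,\dots,f_{i-1}$ is standard Gaussian. So $Z_i$ is a fresh standard normal variable, and we have an instance of the sequential game. Dividing the answers by $\sqrt n$ finishes the proof. ∎

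### A.5 Proof of Theorem 3

The lower bound is Theorem 1. For the upper bound we may assume that $k$ is large, because for bounded $k$ sample splitting has risk $O(1/n)$. In this subsection, $L=\ln k$, $\delta=1/L$, and $\varphi_\Sigma$ is the density of $N(0,\Sigma)$.

**Lemma 4 (Local Limit Theorem).** *Let $q=(q_1,\dots,q_k)$ be fixed statistical queries with covariance matrix $\Gamma$ under $P$, and put $\Sigma=\Gamma+\delta I$. Let $S_0\sim P^{n_0}$ with $n_0\ge k^9/2$, and let $\xi\sim N(0,I_k)$ be independent of it. The density $f_q$ of $\sqrt{n_0}\,(q(S_0)-q(P))+\sqrt\delta\,\xi$ satisfies*
$$
\frac{f_q(z)}{\varphi_\Sigma(z)}=1+O\big(k^{-3/2}L^3\big)\qquad\text{whenever }z^\top\Sigma^{-1}z\le16k .
$$

*Proof.* Let $w=q(x)-q(P)$ for $x\sim P$, so that $\|w\|\le2\sqrt k$. The moment generating function of $f_q$ is
$$
F(\zeta)=e^{\delta\zeta^\top\zeta/2}\big(\mathbb E\,e^{\zeta^\top w/\sqrt{n_0}}\big)^{n_0},\qquad\zeta\in\mathbb C^k .
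$$
Put $\vartheta=\Sigma^{-1}z$ and $Q=z^\top\Sigma^{-1}z$. Then $\|\vartheta\|^2\le16kL$. Fourier inversion of $e^{\vartheta^\top x}f_q(x)$ gives
$$
f_q(z)=(2\pi)^{-k}\int_{\mathbb R^k}e^{-\zeta^\top z}F(\zeta)\,dv,\qquad\zeta=\vartheta+iv .
$$
We compare this with $\varphi_\Sigma(z)=(2\pi)^{-k}\int e^{-Q/2-v^\top\Sigma v/2}\,dv$.

Suppose first that $\|v\|^2\le8kL^2$. Then $|\zeta^\top w|=O(kL)$, and Taylor expansion gives
$$
F(\zeta)=\exp\big(\zeta^\top\Sigma\zeta/2+O(k^3L^3/\sqrt{n_0})\big).
$$
Since $\zeta^\top\Sigma\zeta/2-\zeta^\top z=-Q/2-v^\top\Sigma v/2$, the two integrands agree in this region up to a factor $1+O(k^{-3/2}L^3)$.

For every $v$, we have $|F(\zeta)|\le F(\vartheta)e^{-\delta\|v\|^2/2}$. Together with the estimate at $v=0$, this bounds both integrands in modulus by $2e^{-Q/2-\delta\|v\|^2/2}$. Hadamard's inequality gives $\det\Sigma\le2^k$, and Markov's inequality gives $\Pr(\chi^2_k>x)\le2^{k/2}e^{-x/4}$. So, relative to $\varphi_\Sigma(z)$, the region $\|v\|^2>8kL^2$ contributes to either integral at most
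$$
2\,(2L)^{k/2}\Pr(\chi_k^2>8kL)\le2\,(4L)^{k/2}e^{-2kL}\le2e^{-k}.\qquad∎
$$

**The mechanism.** Split the sample into blocks $S_1,\dots,S_k$ of size $n_1=\lfloor n/(kL)\rfloor$ and a main block $S_0$ of size $n_0\ge(1-1/L)n$. Put $\epsilon=L/\sqrt{n_1}$, so that $\epsilon^2=O(kL^3/n)$. In round $t$, proceed as follows.

1. Extend a symmetric matrix $\widehat\Sigma$ by one row and column. For $i\le t$, the entry $\widehat\Sigma_{ti}$ is the empirical covariance of $q_t$ and $q_i$ on $S_t$, plus $\delta$ if $i=t$. If this would violate $\widehat\Sigma\succeq(\delta/2)I$, use the row $(0,\dots,0,1)$ instead.
2. Extend the Cholesky factorization $\widehat\Sigma=UU^\top$, with $U$ lower triangular. The new row $u_t$ satisfies $\|u_t\|^2=\widehat\Sigma_{tt}\le1+\delta$.
3. Compute $y_t=\sqrt{n_0}\,q_t(S_0)+\sqrt\delta\,\xi_t$ with a fresh $\xi_t\sim N(0,1)$. In Algorithm 1, run with $s=k$, open coordinate $t$ with $X_t=(U^{-1}y)_t$.
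4. Submit $u_t/\sqrt{1+\delta}$ to Algorithm 1. Multiply its answer by $\sqrt{(1+\delta)/n_0}$, and call the result $\tilde a_t$.
5. Return $\tilde a_t$ clipped to $[q_t(S_t)-\epsilon,\ q_t(S_t)+\epsilon]$.

**An ideal process.** Define the ideal process by changing only $y_t$, which becomes
$$
y_t=\sqrt{n_0}\,q_t(P)+\langle u_t,Z\rangle
$$
for independent standard normal $Z_1,\dots,Z_k$. Then $X=\mu+Z$ with $\mu=\sqrt{n_0}\,U^{-1}q(P)$, and $\langle u_t,\mu\rangle=\sqrt{n_0}\,q_t(P)$. The entry $\mu_t$ is determined before $Z_t$ is drawn. The original analyst, together with $S_1,\dots,S_k$, is thus an analyst for the sequential game. Theorem 2 gives
$$
\frac1k\sum_t\mathbb E_{\rm ideal}\big(\tilde a_t-q_t(P)\big)^2\le\frac{(1+\delta)\Lambda(k)}{n_0}.\tag{6}
$$

**Comparing the processes.** Let $\omega$ collect $S_1,\dots,S_k$ and the coins of the analyst and of Algorithm 1. Given $\omega$, the query $q_t$ and row $t$ of $\widehat\Sigma$ are functions of $y_1,\dots,y_{t-1}$. These functions are the same in both processes.

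Fix $(\omega,y)$. Let $q$ and $\widehat\Sigma$ be the resulting queries and matrix, let $\Sigma$ be as in Lemma 4 for this $q$, and put $z=y-\sqrt{n_0}\,q(P)$. Multiplying the successive conditional densities shows that the ideal density of $y$ given $\omega$ is $\varphi_{\widehat\Sigma}(z)$. The real density is
$$
\mathbb E_{S_0}\prod_{t\le k}\varphi_\delta\big(y_t-\sqrt{n_0}\,q_t(S_0)\big)=f_q(z).
$$
The queries inside this expectation are fixed by $(\omega,y)$, so Lemma 4 applies.

Let $\mathcal E$ be the set of $(\omega,y)$ such that $z^\top\widehat\Sigma^{-1}z\le8k$ and every empirical mean and covariance in steps 1 and 5 is within $\epsilon$ of its population value. In both processes, $S_t$ is independent of $q_1,\dots,q_t$. In the ideal process, $z^\top\widehat\Sigma^{-1}z=\|Z\|^2$. Hoeffding's inequality and the $\chi^2$ bound above give
$$
\Pr\nolimits_{\rm ideal}(\mathcal E^c)\le6k^2e^{-L^2/18}+e^{-k}.
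$$
On $\mathcal E$, the covariance estimates have operator-norm error at most $k\epsilon\le\delta/2$. So the substitute row is never used, and
$$
(1-kL\epsilon)\Sigma\preceq\widehat\Sigma\preceq(1+kL\epsilon)\Sigma .
$$
It follows that $z^\top\Sigma^{-1}z\le16k$ and $|\ln\varphi_\Sigma(z)-\ln\varphi_{\widehat\Sigma}(z)|=O(k^2L\epsilon)$.

Combine this with Lemma 4 and $n\ge k^9$. For some $\eta=O(k^{-3/2}L^3)$, the ratio of the real density to the ideal one lies in $[1-\eta,1+\eta]$ on $\mathcal E$, and $\Pr_{\rm ideal}(\mathcal E^c)\le\eta$. Hence $\Pr_{\rm real}(\mathcal E^c)\le2\eta$.

**The risk.** On $\mathcal E$, the clipping interval contains $q_t(P)$, so clipping does not increase the error. The contribution of $\mathcal E$ to the real risk is therefore at most $1+\eta$ times (6). This is $(\ln k+\ln\ln k+O(1))/n$.

Put $\Delta_t=|q_t(S_t)-q_t(P)|$. The error in round $t$ never exceeds $\epsilon+\Delta_t$. Also, $\mathbb E\Delta_t^4=O(n_1^{-2})$ and $\Pr(\Delta_t>\epsilon)\le2e^{-L^2/2}$. So the contribution of $\mathcal E^c$ is at most
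$$
8\eta\epsilon^2+4\max_t\mathbb E\big[\Delta_t^2\mathbf 1\{\Delta_t>\epsilon\}\big]
=O\Big(\frac{k^{-1/2}L^6+kL\,e^{-L^2/4}}n\Big)=O\Big(\frac1n\Big).\qquad∎
$$

### A.6 Proof of Theorem 4

Set $J=\min\{r,b\}$, $m_j=b\,2^{J-j}$ and $\sigma^2=1/n$, so that $d=b$. Draw $\mu\sim N(0,\sigma^2I_{m_0})$ and let $P=N(\mu,I_{m_0})$.

**The analyst.** In stage $j$, split $V_j$ into $m_j/b$ orthogonal blocks of dimension $b$. In each block, take a $\frac12$-net of the unit sphere with at most $5^b$ points. Make these choices as fixed measurable functions of $V_j$. In a single batch, ask
$$
q_{u,c}(x)=\operatorname{sign}\big(\langle u,x\rangle-c\big)
$$
for every net point $u$ and every integer $c$ with $|c|\le m_0$. The mean of this query is $\psi(\langle u,\mu\rangle-c)$, where $\psi=2\Phi-1$. The total number of queries is at most
$$
2^{J+1}\,5^b\,(2m_0+1)\le6b\,20^b\le60^b\le k .
$$
The points $y\in V_j$ that satisfy $|\psi(\langle u,y\rangle-c)-a_{u,c}|\le\alpha$ for all $(u,c)$ form a closed convex set, because $\psi$ is continuous and increasing. Let $\hat\mu_j$ be its point of least norm, or $0$ if it is empty. Then draw $V_{j+1}$ as in Section 3.2.

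**Accurate answers force small errors.** Let $\mathcal E$ be the event that all answers are $\alpha$-accurate and $\|\mu\|\le m_0$. Since $\mathbb E\|\mu\|^2\le m_0$ and $m_0\ge6$, Markov's inequality gives $\Pr(\mathcal E)\ge\frac12-\frac16=\frac13$.

Work on $\mathcal E$. The set above contains $\Pi_j\mu$, so it is nonempty. For a net point $u$, let $c$ be an integer nearest to $\langle u,\mu\rangle$. Then
$$
\big|\psi(\langle u,\mu\rangle-c)-\psi(\langle u,\hat\mu_j\rangle-c)\big|\le2\alpha\le0.2 .
$$
Since $\psi'\ge0.48$ on $[-1,1]$, the left side is at least $0.48\min\{|\langle u,e_j\rangle|,\frac12\}$. Thus $|\langle u,e_j\rangle|\le5\alpha$. By the net property, the projection of $e_j$ onto each block has norm at most $10\alpha$. Therefore $\|e_j\|^2\le100\alpha^2m_j/b$ on $\mathcal E$.

**Conclusion.** Since $m_j-m_{j+1}=m_j/2$, Lemma 1 yields
$$
\frac{Jb}{600\,\alpha^2}\ \le\ \sum_{j<J}\frac{m_j}2\,\mathbb E\|e_j\|^{-2}\ \le\ \frac b{b-2}\cdot2n\ \le\ 6n .\qquad∎
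$$
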